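# Finding Strong Conditional Instruments for Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram that contains a conditional instrumental variable also contains an *ancestral* one, and efficient search algorithms exploit this by considering ancestral instruments only. We ask how much instrument strength this restriction costs, and show that the loss can be exponential. There are models with $n$ nearly uncorrelated variables in which one conditional instrument has constant strength, while all ancestral instruments, even optimally pooled, give variance $2^{\Omega(n)}$. We then introduce *anchored* instruments. There are at most $n^2$ of them, and a chain of these always comes within a factor $n/\lambda$ of the best strength, where $\lambda$ is the smallest eigenvalue of the correlation matrix. Improving this factor to $n^{1-\varepsilon}/\lambda$ is NP-hard. Nevertheless, the accuracy of the best instrument can be reached without finding it: we give a polynomial-time estimator that matches its variance from a polynomial sample size onward.

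## 1 Introduction

An instrumental variable identifies the effect of $X$ on $Y$ in spite of unobserved confounding. Its usefulness depends on its *strength*, the share of the variance of $X$ that it explains, because the required sample size is inversely proportional to that share. A *conditional instrument* $Z$ is used together with a covariate set $\mathbf W$ [Brito and Pearl, 2002; Pearl, 2009]. A diagram can contain exponentially many such pairs, and their strengths differ.

Van der Zander, Textor and Liśkiewicz [2015] proved that finding $\mathbf W$ for a given $Z$ is NP-hard. They also showed that the difficulty can be avoided: if any conditional instrument exists, then so does an *ancestral* one, whose covariates are ancestors of $Y$ or $Z$. The faster search of Wienöbst *et al.* [2025] rests on the same fact. The software DAGitty lists only ancestral instruments, and its manual advises choosing the strongest [Textor, 2015].

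Small examples suggest that this is harmless. Let $X=\xi_1+U+\eta_X$, $Z=\xi_2+\eta_Z$ and $W=\xi_1+\xi_2$, where the summands are independent standard normal variables and $U$ confounds $X$ and $Y$. Given $W$, the non-ancestral instrument $Z$ has strength $1/18$. Its ancestral replacement is $W$ itself, with strength $1/6$.

Does a *strong* conditional instrument always have a *strong* ancestral replacement? We show that it does not, and we determine what an efficient algorithm can achieve instead. The closest earlier work is that of Henckel *et al.* [2024], who extend Kuroki and Cai [2004]. They give graphical conditions under which one instrumental set beats another for all parameter values, a greedy improvement procedure, and a graphically optimal set. These tools do not bound the distance to the best choice for the distribution at hand, which is our benchmark.

Section 2 fixes notation. Section 3 proves the exponential gap. Section 4 gives the approximation algorithm, the matching hardness result, and the estimator.

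## 2 Background

Sets are written in bold, and singletons without braces. We are given a DAG $\mathcal G$ with latent and observed nodes, and a linear model on it with independent centered Gaussian errors. The target is the coefficient $\gamma$ of an edge $X\to Y$ between observed nodes. Removing this edge gives $\mathcal G_c$. Proper descendants of $Y$ play no role for conditional instruments, so we delete them.

Let $\mathbf M$ be the set of the $n$ remaining observed nodes, $\Sigma$ their covariance matrix, and $\lambda>0$ the smallest eigenvalue of their correlation matrix. Observed variables have variance 1, except in explicit constructions, which we leave unscaled. We write $\langle\cdot,\cdot\rangle$ for covariance, $P_{\mathbf W}$ for the orthogonal projection onto the span of $\mathbf W$, and $f_{\cdot\mathbf W}=f-P_{\mathbf W}f$.

Replacing $Y$ by $R=Y-\gamma X$ gives a linear model on $\mathcal G_c$. *Whenever nodes of $\mathcal G_c$ are read as random variables, the node $Y$ stands for $R$.*

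Unless stated otherwise, graphical terms refer to the latent projection of $\mathcal G_c$ onto $\mathbf M$ [Richardson, 2003]. This mixed graph encodes the same separations among observed nodes. Each $V$ is a linear function of its parents $Pa(V)$ plus an error $\epsilon_V$, and the errors of distinct nodes $V,V'$ are uncorrelated unless $V\leftrightarrow V'$. Ancestor sets $An(\cdot)$ include their arguments.

A set $\mathbf A$ is *closed* if $An(\mathbf A)=\mathbf A$. Its *districts* are its connected components under bidirected edges. Put $\mathbf D^+=\mathbf D\cup Pa(\mathbf D)$ and $\mathcal E(\mathbf D)=\operatorname{span}\{\epsilon_V:V\in\mathbf D\}$. For closed $\mathbf A$ we have the orthogonal decomposition

$$\operatorname{span}\mathbf A=\bigoplus_{\mathbf D\text{ district of }\mathbf A}\mathcal E(\mathbf D),\qquad \mathcal E(\mathbf D)\subseteq\operatorname{span}\mathbf D^+. \tag{1}$$

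The *augmented graph* of $\mathbf A$ is the undirected graph obtained by making $\mathbf D^+$ a clique for every district $\mathbf D$. A set $\mathbf W$ d-separates $\mathbf S$ and $\mathbf T$ if and only if it separates them in the augmented graph of $An(\mathbf S\cup\mathbf T\cup\mathbf W)$ [Richardson, 2003]. In that case $\mathbf S$ and $\mathbf T$ are independent given $\mathbf W$. Since $Y$ has no children, we obtain a simple test:

**(T)** If $\mathbf D$ is the district of $Y$ in $An(Y\cup\mathbf Z\cup\mathbf W)$ and $\mathbf D^+\setminus Y\subseteq\mathbf W$, then $\mathbf W$ d-separates $\mathbf Z$ and $Y$.

## 3 The Strength of Ancestral Instruments

**Definition 3.1.** A pair $(\mathbf Z,\mathbf W)$ of disjoint subsets of $\mathbf M\setminus Y$ is *valid* if $\mathbf W$ d-separates $\mathbf Z$ and $Y$ in $\mathcal G_c$. Its *strength* is
$$s(\mathbf Z,\mathbf W)=\big(\|P_{\mathbf Z\cup\mathbf W}X\|^2-\|P_{\mathbf W}X\|^2\big)/\|X\|^2 .$$
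A valid pair $(Z,\mathbf W)$ with a single node $Z$ is a *conditional instrument* if its strength is positive. It is *ancestral* if $\mathbf W$ consists of ancestors of $Y$ or $Z$ in $\mathcal G$.

We allow $Z=X$, which amounts to covariate adjustment. Two-stage least squares with a valid pair has asymptotic variance
$$v(\mathbf Z,\mathbf W)=\frac{\|R_{\cdot\mathbf W}\|^2}{\|X\|^2\,s(\mathbf Z,\mathbf W)}$$
[Henckel *et al.*, 2024]. Let $s^*$ be the largest strength and $v^*$ the smallest variance among all valid pairs.

Valid pairs $(Z_t,\mathbf W_t)$ can also be *pooled* by solving $\sum_t\alpha_t\widehat{\mathrm{Cov}}(Y-cX,Z_t\mid\mathbf W_t)=0$ for $c$. With $e_t=(Z_t)_{\cdot\mathbf W_t}$, the delta method gives the asymptotic variance

$$\Big\|\sum_t\alpha_tR_{\cdot\mathbf W_t}\,e_t\Big\|^2\Big/\Big(\sum_t\alpha_t\langle X,e_t\rangle\Big)^2 . \tag{2}$$

Optimizing the weights gives the generalized method of moments [Hansen, 1982].

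**Theorem 3.2.** *For every $\delta\in(0,1)$ there is a $c>0$ such that, for all large even $n$, some model with $n$ observed variables has these properties:*

*(a) All eigenvalues of the correlation matrix lie in $[1-\delta,1+\delta]$.*

*(b) Some conditional instrument has strength at least $c$ and variance at most $1/c$.*

*(c) Every ancestral pair has strength at most $2^{-cn}$, and every pooling of ancestral pairs has variance at least $2^{cn}$.*

The idea is to make the ancestral residuals the forecast errors of a time series. These can form a non-invertible moving average, so that one direction is almost orthogonal to all of them.

*Proof.* Fix a small $\beta\in(0,1)$ and an integer $k$ with $\beta\sum_{j\le k}1/j>1$. Fejér's polynomial
$$F(z)=\sum_{j=1}^k\frac{z^{k+1-j}-z^{k+1+j}}{j}$$
is bounded on the unit circle by an absolute constant, because the partial sums of $\sum_j\sin(jx)/j$ are uniformly bounded [Zygmund, 1959]. Write $1-\beta F(z)=\sum_i\psi_iz^i$. The truncation $p(z)=\sum_{i\le k}\psi_iz^i$ has $p(0)=1$ and $p(1)<0$, so it has a root $r\in(0,1)$.

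*The model.* Let $n=2m+2$. Take independent standard normal variables $U,\eta_X,\eta_Y$ and $\eta_t,U_t,U_t'$ for $1\le t\le m$. Set $\eta_t=0$ for $t\le0$, and define
$$Z_t=\sum_i\psi_i\eta_{t-i},\qquad X=\beta\sqrt{1-r^2}\sum_{t}r^{m-t}\eta_t+\beta U+\eta_X,$$
$$S_t=\frac{U_t+U_t'}{\sqrt2},\qquad R=\eta_Y+\beta U+\frac{\beta}{\sqrt m}\sum_tU_t,\qquad Y=\beta X+R.$$
The graph has all bidirected edges among $X,Z_1,\dots,Z_m$, as well as $X\leftrightarrow Y$ and $S_t\leftrightarrow Y$. It also has the edges $S_t\to Z_t$, and $Z_u\to S_t$ for $u<t-k$, all with coefficient zero.

(a) The norm of a Toeplitz matrix is at most the supremum of its symbol. Hence the observed vector differs from the orthonormal family $(\eta_t,S_t,\eta_X,\eta_Y)$ by a linear map of norm $O(\beta)$, uniformly in $k$ and $m$. Choosing $\beta$ small gives (a).

(b) The variable $Z_m$ is valid given $\{Z_1,\dots,Z_{m-1},S_1,\dots,S_m\}$ by (T). Its residual is $\eta_m$, so its strength is $\beta^2(1-r^2)/\|X\|^2$. Both $\|X\|$ and $\|R\|$ lie between 1 and 2.

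(c) Let $(Z,\mathbf W)$ be ancestral. Since $X$ and the $S_t$ are adjacent to $Y$, we have $Z=Z_t$ for some $t$. Then $\mathbf W\subseteq\mathbf W_t\cup X$, where
$$\mathbf W_t=\{S_t\}\cup\{Z_u,S_u:u<t-k\}.$$
Blocking the following paths forces, in turn, $X\notin\mathbf W$, $S_t\in\mathbf W$, $Z_u\in\mathbf W$ and $S_u\in\mathbf W$ for $u<t-k$:
$$Z_t\leftrightarrow X\leftrightarrow Y,\qquad Z_t\leftarrow S_t\leftrightarrow Y,$$
$$Z_t\leftrightarrow Z_u\to S_t\leftrightarrow Y,\qquad Z_t\leftrightarrow Z_u\leftarrow S_u\leftrightarrow Y.$$
So $\mathbf W=\mathbf W_t$. As $Z_1,\dots,Z_u$ span the same space as $\eta_1,\dots,\eta_u$, the residual is $e_t=\sum_{i\le k}\psi_i\eta_{t-i}$, and $\|e_t\|\ge1$. For $t>k$,
$$\langle X,e_t\rangle=\beta\sqrt{1-r^2}\;r^{m-t}p(r)=0.$$
For $t\le k$ this covariance is $O(r^m)$. Every ancestral strength is therefore $O(r^{2m})$, and the denominator of (2) is $O(r^{2m})\sum_t\alpha_t^2$.

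For the numerator, write $R=R_0+b\sum_uS_u$ with $b=\beta/\sqrt{2m}$. Here $R_0$ is independent of all $S_u$ and $\eta_u$, and $\|R_0\|^2\ge1\ge mb^2$. Put
$$f=\sum_t\alpha_te_t,\qquad f_u=\alpha_ue_u+\sum_{t>u+k}\alpha_te_t .$$
Since $S_u\in\mathbf W_t$ exactly when $t=u$ or $t>u+k$,
$$\sum_t\alpha_tR_{\cdot\mathbf W_t}e_t=R_0f+b\sum_uS_u(f-f_u).$$
The squared norm of this variable is at least
$$b^2\sum_u\big(\|f\|^2+\|f-f_u\|^2\big)\ \ge\ \frac{b^2}2\sum_u\|f_u\|^2\ \ge\ \frac{b^2}2\sum_u\alpha_u^2,$$
because $\eta_u$ has coefficient $\alpha_u$ in $f_u$. Thus (2) is $\Omega(r^{-2m}/m)$. □

The zero coefficients are only a convenience. By continuity, the theorem also holds on a small open set of parameters, which contains faithful models.

## 4 Finding Strong Instruments

Our remedy is to let an instrument use the ancestors of one additional node, its *anchor*. We first show that every valid pair can be assembled from residuals computed within such ancestor sets.

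### 4.1 Local Residuals

Fix a topological order $<$ in which $An(Y)\setminus Y$ comes first and $Y$ comes last. For a closed set $\mathbf A$ and $V\in\mathbf A$, let $\mathbf D$ be the district of $V$ in $\{V'\in\mathbf A:V'\le V\}$. Define
$$\mathbf B(\mathbf A,V)=\mathbf D^+\setminus V,\qquad \rho(\mathbf A,V)=V_{\cdot\mathbf B(\mathbf A,V)}.$$
The first lemma is a linear form of Richardson's [2003] ordered local Markov property.

**Lemma 4.1.** *The variable $\rho(\mathbf A,V)$ lies in $\mathcal E(\mathbf D)$ and equals the residual of $V$ on all its predecessors in $\mathbf A$.*

*Proof.* Let $\rho$ be the residual of $\epsilon_V$ on $\mathcal E(\mathbf D\setminus V)$. It lies in $\mathcal E(\mathbf D)$. By (1) it is orthogonal to the errors of all predecessors, and hence to the predecessors themselves. Finally, $V-\rho\in\operatorname{span}\mathbf B(\mathbf A,V)$. □

For an anchor $T\in\mathbf M$ let $\mathbf A_T=An(Y\cup T)$, $\mathbf B_{T,V}=\mathbf B(\mathbf A_T,V)$ and $\rho_{T,V}=\rho(\mathbf A_T,V)$. For fixed $T$ these *local residuals* form an orthogonal basis of $\operatorname{span}\mathbf A_T$. Write $T=\sum_V\tau_{T,V}\rho_{T,V}$.

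**Lemma 4.2.** *Let $\mathbf A\ni Y$ be closed, and let $\mathbf O$ be a union of its districts. For $T\in\mathbf A$, the projection of $T$ onto $\mathcal E(\mathbf O)$ is*
$$T^{\mathbf O}=\sum_{V\in\mathbf A_T\cap\mathbf O}\tau_{T,V}\,\rho_{T,V}.$$
*Consequently, if $f=\sum_{T\in\mathbf A}c_TT$ lies in $\mathcal E(\mathbf O)$, then $f=\sum_Tc_TT^{\mathbf O}$.*

*Proof.* Each district of a closed subset of $\mathbf A$ lies within one district of $\mathbf A$. By Lemma 4.1 and (1), $\rho_{T,V}$ lies in $\mathcal E(\mathbf O)$ if $V\in\mathbf O$ and is orthogonal to it otherwise. For the second claim, project $f$ onto $\mathcal E(\mathbf O)$. □

The coefficients $c_T$ refer to the observed variables, so $\lambda$ controls their size. Theorem 3.2 shows that expansions in ancestral residuals admit no such control.

**Lemma 4.3.** *Let $(\mathbf Z,\mathbf W)$ be valid with strength $s>0$. Let $\mathbf D$ be the district of $Y$ in $\mathbf A=An(Y\cup\mathbf Z\cup\mathbf W)$, and let $\mathbf O=\mathbf A\setminus\mathbf D$. There is a unit vector $e=\sum_{T\in\mathbf Z\cup\mathbf W}c_TT$ with*
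$$\langle X,e\rangle=\sqrt s,\qquad\sum_Tc_T^2\le1/\lambda,\qquad e\perp\mathbf D^+,\qquad e\in\mathcal E(\mathbf O).$$

*Proof.* Normalize $P_{\mathbf Z\cup\mathbf W}X-P_{\mathbf W}X$ to obtain $e$. The first two properties are immediate.

Each node of $\mathbf K=\mathbf D^+\setminus\mathbf W$ equals $Y$ or is adjacent to $Y$ in the augmented graph of $\mathbf A$. So $\mathbf K$ is disjoint from $\mathbf Z$ and separated from it by $\mathbf W$ in that graph. Since $An(\mathbf K\cup\mathbf Z\cup\mathbf W)=\mathbf A$, the sets $\mathbf K$ and $\mathbf Z$ are independent given $\mathbf W$. As $e$ is a combination of the residuals $Z_{\cdot\mathbf W}$ with $Z\in\mathbf Z$, it is orthogonal to $\mathbf K\cup\mathbf W\supseteq\mathbf D^+$. The last property follows from (1). □

### 4.2 Anchored Instruments

A *chain* is a sequence of valid pairs $(Z_t,\mathbf W_t)$ with $\mathbf W_t\cup Z_t\subseteq\mathbf W_{t+1}$. Its strength is the sum of their strengths. Every valid pair $(\mathbf Z,\mathbf W)$ gives a chain of the same strength, by moving the nodes of $\mathbf Z$ into $\mathbf W$ one at a time.

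Chains can be used much like instrumental sets. Each residual $e_t$ is independent of $R$ and $\mathbf W_t$, so the summands in the numerator of (2) are uncorrelated. The weights $\alpha_t=\langle X,e_t\rangle/\|e_t\|^2$ then give a variance of at most $\|R\|^2$ divided by the strength of the chain.

> **function** ANCHORED-CHAIN($\mathcal G,X,Y,T$)
>
> 1. List the nodes of $\mathbf B=\mathbf B_{Y,Y}$.
> 2. Append the other nodes of $\mathbf A_T\setminus Y$ in the order $<$.
> 3. **return** the chain $C_T$ of all valid pairs $(Z,\{\text{nodes listed before }Z\})$.

We call the returned pairs *anchored*. There are at most $n^2$ of them, and they are computed from the graph alone.

**Theorem 4.4.** *In every model on $\mathcal G$, every valid pair $(\mathbf Z,\mathbf W)$ satisfies*
$$\sum_{T\in\mathbf Z\cup\mathbf W}s(C_T)\ \ge\ \lambda\,s(\mathbf Z,\mathbf W).$$

*Proof.* Assume $s=s(\mathbf Z,\mathbf W)>0$, and take $\mathbf A,\mathbf D,\mathbf O,e$ from Lemma 4.3. Put $X'=X_{\cdot\mathbf B}$. Since $\mathbf B\subseteq\mathbf D^+$, we have $\langle X',e\rangle=\sqrt s$. Fix $T\in\mathbf Z\cup\mathbf W$. Two groups of nodes occur as instruments in $C_T$.

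First, every $V\in\mathbf A_Y\setminus(\mathbf B\cup Y)$ occurs. Its conditioning set lies in $\mathbf A_Y$ and contains $\mathbf B$, so (T) applies. These strengths telescope to $\|P_{\mathbf A_Y\setminus Y}X'\|^2$.

Second, every $V\in(\mathbf A_T\setminus\mathbf A_Y)\cap\mathbf O$ occurs. Together with $Y$ and the nodes listed before it, $V$ forms a closed subset of $\mathbf A$. In this subset $V$ has no children and lies outside the district of $Y$, so (T) applies again. The residual of $V$ is $\rho_{T,V}$, which is orthogonal to $\mathbf A_Y\setminus Y$. Its strength is thus $\langle X',\rho_{T,V}\rangle^2/\|\rho_{T,V}\|^2$.

Let $\mathcal F_T$ be spanned by $\mathbf A_Y\setminus Y$ and the residuals of the second group. We have shown that the projection of $X'$ onto $\mathcal F_T$ has squared norm at most $s(C_T)$. By Lemma 4.2, $T^{\mathbf O}\in\mathcal F_T$ and $\|T^{\mathbf O}\|\le1$. Hence $\langle X',T^{\mathbf O}\rangle^2\le s(C_T)$. Lemma 4.2 and the Cauchy–Schwarz inequality now give
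$$s=\Big(\sum_Tc_T\langle X',T^{\mathbf O}\rangle\Big)^2\le\frac1\lambda\sum_Ts(C_T).\qquad\square$$

This extends the inequality $\sum_{T\in\mathbf Z}\langle X,T\rangle^2\ge\lambda\|P_{\mathbf Z}X\|^2$, familiar from subset selection [Das and Kempe, 2011], to variables that are usable only after conditioning. It does not assume faithfulness.

**Corollary 4.5.** *From $\Sigma$ and the latent projection one can find, with $O(n^4)$ arithmetic operations, a chain of strength at least $\lambda s^*/n$. If $s^*>0$, this chain contains a conditional instrument of strength at least $\lambda s^*/n^2$.*

*Proof.* Take the strongest $C_T$ and its strongest pair. Each anchor needs at most $n$ separation tests and one Gram–Schmidt orthogonalization, which is $O(n^3)$ work. □

### 4.3 Better Approximation is NP-hard

Both $n$ and $1/\lambda$ are needed in the guarantee for chains.

**Theorem 4.6.** *Fix $\varepsilon>0$. Given $\mathcal G$ and the rational covariance matrix of a model on it, it is NP-hard to find a chain of strength at least $\lambda s^*/n^{1-\varepsilon}$. It is also NP-hard to find a valid pair of variance at most $v^*n^{1-\varepsilon}/\lambda$.*

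*Both statements remain true if the optimum ranges over single conditional instruments only. They hold on instances with $\theta^2/4\le\lambda\le5\theta^2$, for any rational $\theta=\theta(n)\in(0,1]$ computable in time polynomial in $n$.*

*Proof.* We may take $\varepsilon<1/2$ rational. Put $\delta=\varepsilon/4$. It is NP-hard to distinguish $m$-vertex graphs $H$ with an independent set of size at least $m^{1-\delta}$ from those in which every independent set has size at most $m^\delta$ [Zuckerman, 2007]. Assume that $m$ is large.

We attach nearly orthogonal unit vectors $a_i$ to the vertices, following DeVore [2007]. Take a prime $q$ with $m^{2\delta}\le q=O(m^{2\delta})$, and let $k=\lceil1/(2\delta)\rceil$. Assign to the vertices distinct polynomials over $\mathbb F_q$ of degree less than $k$. Let $a_i\in\mathbb R^{q^2}$ be the normalized indicator of the graph of the $i$-th polynomial. Distinct vectors have rational inner products in $[0,k/q]$.

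*The model.* A *label* is a pair $w=(i,\sigma)$ of a vertex and a sign. Two distinct labels *conflict* if their vertices are equal or adjacent. Let $h=1/\lceil\sqrt m\rceil$. Take independent standard normal variables $\xi_1,\xi_2,U,S_w$, noise terms $\eta$, and a standard normal vector $L\in\mathbb R^{q^2}$ independent of them. The $n=4m+3$ observed variables are the $S_w$ and
$$X=\xi_1+U+\eta_X,\qquad Y=U+\eta_Y,\qquad Z_0=\xi_2+\eta_0,$$
$$Z_w=a_i^\top L+\theta\big(\eta_w+\sigma h(\xi_1+\xi_2)\big).$$
The latent variables induce the edge $X\leftrightarrow Y$ and bidirected edges from each $Z_w$ to $X$, to $Z_0$ and to every other $Z_{w'}$. With weight zero we add $X\to Y$, $S_w\to Z_w$, $S_w\leftrightarrow Y$, and $S_w\leftrightarrow Z_{w'}$ whenever $w$ and $w'$ conflict.

We have $\Sigma\succeq\theta^2\mathrm{Id}$, and all variances lie in $[1,4]$, so $\lambda\ge\theta^2/4$. The difference $Z_{(i,+)}-Z_{(i,-)}$ has variance at most $10\theta^2$, so $\lambda\le5\theta^2$.

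*Small independent sets make all chains weak.* Pairs that condition on $X$ have strength zero. Let $(Z,\mathbf W)$ be the last pair of a chain with $X\notin\mathbf W$. The chain has strength at most $\|P_{Z\cup\mathbf W}X\|^2/3$. By validity, $Z$ is neither $X$ nor an $S_w$.

The set $J=\{w:Z_w\in Z\cup\mathbf W\}$ has no conflicts. Otherwise, name the conflicting labels $w,w'$ so that $Z_w\in\mathbf W$. Then the path $Z\leftrightarrow Z_{w'}\leftrightarrow S_w\leftrightarrow Y$ is open, where the first edge is omitted if $Z=Z_{w'}$. Hence $|J|\le m^\delta$.

The Gram matrix of the vectors $a_i$ occurring in $J$ has all eigenvalues at least $1-|J|k/q\ge1/2$. So the covariance matrix of $Z_0$ and the $Z_w$, $w\in J$, is at least $\mathrm{Id}/2$. Their covariances with $X$ are $0$ and $\pm\theta h$, and the $S_w$ are independent of everything else. Therefore $\|P_{Z\cup\mathbf W}X\|^2\le2|J|\theta^2h^2$, and every chain has strength at most $\theta^2m^{\delta-1}$.

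*A large independent set gives a strong instrument.* Let $I$ be independent with $|I|\ge m^{1-\delta}$. The space $\{u\in\mathbb R^I:\sum_iu_ia_i=0\}$ has dimension at least $|I|-q^2\ge|I|/2$. The projection of a uniformly random sign vector onto this space has expected squared norm equal to the dimension. Choose signs $\sigma_i$ whose projection $u$ satisfies $\|u\|^2\ge|I|/2$.

Let $\mathbf W$ consist of $Z_w$ and $S_w$ for $w=(i,\sigma_i)$, $i\in I$. These labels do not conflict, so $(Z_0,\mathbf W)$ is valid by (T). Since $\sum_iu_i\sigma_i=\|u\|^2$,
$$\frac1{\theta\|u\|}\sum_{i\in I}u_iZ_{(i,\sigma_i)}=\eta'+\kappa(\xi_1+\xi_2).$$
Here $\eta'$ is independent standard normal noise, and $\kappa=h\|u\|$ satisfies $\kappa\le1$ and $\kappa^2=\Omega(m^{-\delta})$. Thus $\|P_{\mathbf W}\xi_1\|^2\ge\kappa^2/3$.

As $\xi_1-\xi_2\perp\mathbf W$, we have $P_{\mathbf W}X=P_{\mathbf W}\xi_1=P_{\mathbf W}Z_0$. It follows that $\mathrm{Cov}(X,Z_0\mid\mathbf W)=-\|P_{\mathbf W}\xi_1\|^2$, and so $s(Z_0,\mathbf W)=\Omega(m^{-2\delta})$.

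In this case an algorithm with the stated guarantee returns a chain of strength $\Omega(\theta^2m^{2\delta-1})$. This exceeds $\theta^2m^{\delta-1}$, so evaluating the output distinguishes the two cases. The claim about variance follows because $v=2/(3s)$ for every valid pair of positive strength in this model. □

The strong instrument $Z_0$ in this proof is marginally independent of $X$. Ancestral instruments were introduced partly to set such instruments aside.

### 4.4 Estimation Without Selection

Theorem 4.6 concerns naming a good instrument. To match its accuracy, we instead pool orthogonality relations between local residuals, including relations that do not involve $Y$.

Let $\mathcal I$ consist of the pairs $(j,l)$ with $j=(T,V)$ and $l=(T',V')$, where $V\in\mathbf A_T$ and $V'\in\mathbf A_{T'}\setminus Y$ lie in different districts of $\mathbf A_T\cup\mathbf A_{T'}$. There are at most $n^4$ of them. By Lemma 4.1 and (1), $\langle\rho_j,\rho_l\rangle=0$. Define the random variables
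$$\varphi_{jl}=\rho_j\rho_l-\rho_j\cdot P_{\mathbf B_j}\rho_l-\rho_l\cdot P_{\mathbf B_l}\rho_j .$$

For a positive definite $\Sigma'$ and $c\in\mathbb R$, compute all these objects under $\mathcal N(0,\Sigma')$, with $Y-cX$ in the role of $R$. Let $g(\Sigma',c)$ be the vector of the $\langle\rho_j,\rho_l\rangle$. Let $\Gamma(\Sigma',c)$ be the covariance matrix of the $\varphi_{jl}$, which Isserlis' formula gives explicitly. Since $Y$ is never a regressor,
$$g(\Sigma',c)=g(\Sigma',0)-c\,d(\Sigma'),$$
where $d_{jl}=\langle X_{\cdot\mathbf B_j},\rho_l\rangle$ if $j=(T,Y)$ for some $T$, and $d_{jl}=0$ otherwise. Without arguments, $d$ and $\Gamma$ are evaluated at $(\Sigma,\gamma)$.

**Lemma 4.7.** *For every valid pair $(\mathbf Z,\mathbf W)$ of strength $s>0$ there is an $\alpha^*\in\mathbb R^{\mathcal I}$ with*
$$\alpha^{*\top}d=1,\qquad\alpha^{*\top}\Gamma\alpha^*\le v(\mathbf Z,\mathbf W),\qquad\|\alpha^*\|\le\frac3{\lambda^2s}.$$

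*Proof.* Take $\mathbf A,\mathbf D,\mathbf O,e$ from Lemma 4.3. By Lemma 4.1, $R'=R_{\cdot\mathbf A\setminus Y}$ lies in $\mathcal E(\mathbf D)$. Lemma 4.2 gives expansions
$$R'=\sum_jx_j\rho_j,\qquad e=\sum_ly_l\rho_l .$$
All anchors lie in $\mathbf A$. The first sum uses nodes $V\in\mathbf D$ and the second uses nodes $V'\in\mathbf O$, so all pairs $(j,l)$ that occur belong to $\mathcal I$.

We have $\mathbf B_j\subseteq\mathbf D^+$ and $\mathbf B_l\subseteq\mathbf A\setminus Y$. Hence $P_{\mathbf B_j}e=0$ and $P_{\mathbf B_l}R'=0$. The correction terms therefore cancel, and
$$\sum_{j,l}x_jy_l\varphi_{jl}=R'e .$$
Among the indices $(T,Y)$, only $j=(Y,Y)$ has a nonzero coefficient, namely $x_j=1$. Thus
$$\sum_{j,l}x_jy_ld_{jl}=\langle X_{\cdot\mathbf B_{Y,Y}},e\rangle=\sqrt s .$$
Set $\alpha^*_{jl}=x_jy_l/\sqrt s$, and zero elsewhere. Since $R'$ and $e$ are independent,
$$\alpha^{*\top}\Gamma\alpha^*=\|R'\|^2/s\le\|R_{\cdot\mathbf W}\|^2/s .$$

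It remains to bound the norm. From $\langle R,e\rangle=0$ we get $|\gamma|\le s^{-1/2}$, and so $\|R\|^2\le4/s$. Written in the original observed variables, $\rho_{T,V}$ has coefficient 1 on $V$, so $\|\rho_{T,V}\|^2\ge\lambda$. Hence $\sum_V\tau_{T,V}^2\le\|T\|^2/\lambda$, which gives $\|y\|^2\le\lambda^{-2}$.

In $R'$, the coefficient of $R$ is 1, and the squares of the other coefficients sum to at most $\|R\|^2/\lambda$. Therefore $\|x\|^2\le2\|R\|^2/\lambda^2$, and $\|\alpha^*\|^2\le8/(\lambda^4s^2)$. □

Because the weights $\alpha^*$ are small, a ridge penalty costs little. The following estimator is a two-step moment estimator [Hansen, 1982], regularized as is common with many instruments [Carrasco, 2012]. It uses the second-moment matrix $\hat\Sigma$ of $N$ independent observations, and returns 0 if a step is undefined.

> **function** POOL($\mathcal G,X,Y,\hat\Sigma,N$)
>
> 1. $\hat g:=g(\hat\Sigma,0)$; $\hat d:=d(\hat\Sigma)$; $\mu:=N^{-1/8}$.
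> 2. $\tilde\gamma:=\hat d^\top\hat g/\hat d^\top\hat d$.
> 3. $w:=(\Gamma(\hat\Sigma,\tilde\gamma)+\mu\,\mathrm{Id})^{-1}\hat d$.
> 4. **return** $\hat\gamma:=w^\top\hat g/w^\top\hat d$.

**Theorem 4.8.** *POOL uses polynomially many arithmetic operations. There is an absolute constant $C$ such that the following holds in every model with $s^*>0$. If $N\ge K^C$, where $K=n/(\lambda s^*)$, then*
$$\hat\gamma-\gamma=\bar\Phi+\Delta_N .$$
*Here $\bar\Phi$ is the sample mean of a centered quadratic function $\Phi$ of one observation, with*
$$\operatorname{Var}\Phi\le(1+N^{-1/10})\,v^*,$$
*and $|\Delta_N|\le N^{-1/10}\sqrt{v^*/N}$ with probability at least $1-1/N$.*

*Proof.* The operation count follows from $|\mathcal I|\le n^4$. Write $a\lesssim b$ if $a\le K^{O(1)}b$ with an absolute exponent.

As in Lemma 4.7, $|\gamma|\lesssim1$ and $\|R\|\lesssim1$. Always $\|R_{\cdot\mathbf W}\|^2\ge\lambda$. So the strength $s$ of a pair attaining $v^*$ satisfies
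$$\lambda\le\lambda/s\le v^*\le\|R\|^2/s^*\lesssim1 .$$
Apply Lemma 4.7 to this pair. We obtain $\|\alpha^*\|\lesssim1$, and hence $1/\|d\|\lesssim1$.

Let $\zeta=\|\hat\Sigma-\Sigma\|$. Bernstein's inequality and a union bound over the entries give $\zeta\lesssim\sqrt{\log N/N}$ with probability at least $1-1/N$. We work on this event.

Each entry of $g$, $d$ and $\Gamma$ is formed by a bounded number of matrix sums and products from $c$, submatrices of $\Sigma'$, and inverses of principal submatrices. On the region $\|\Sigma'-\Sigma\|\le\lambda/2$, $|c-\gamma|\le1$, these functions and their first two derivatives are therefore $\lesssim1$. For large $C$, all points used below lie in this region.

Perturb the inner product in the direction of a symmetric form $Q$. By the normal equations, the derivative $\dot\rho_j$ lies in $\operatorname{span}\mathbf B_j$ and satisfies $\langle\dot\rho_j,f\rangle=-Q(\rho_j,P_{\mathbf B_j}f)$ for all $f$. The derivative of $g_{jl}$ is thus
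$$Q(\rho_j,\rho_l)-Q(\rho_j,P_{\mathbf B_j}\rho_l)-Q(\rho_l,P_{\mathbf B_l}\rho_j).$$
For $Q=\hat\Sigma-\Sigma$ this is the sample mean $\bar\varphi_{jl}$, since each of the three products has expectation zero. As $g(\Sigma,\gamma)=0$, Taylor's theorem gives

$$\|g(\hat\Sigma,\gamma)\|\lesssim\zeta,\qquad\|g(\hat\Sigma,\gamma)-\bar\varphi\|\lesssim\zeta^2 . \tag{3}$$

Also $\|\hat d-d\|\lesssim\zeta$. Hence $|\tilde\gamma-\gamma|\lesssim\zeta$ and $\|\Gamma(\hat\Sigma,\tilde\gamma)-\Gamma\|\lesssim\zeta$.

Let $\Gamma_\mu=\Gamma+\mu\,\mathrm{Id}$, $\alpha=\Gamma_\mu^{-1}d/(d^\top\Gamma_\mu^{-1}d)$ and $\Phi=\alpha^\top\varphi$. The vector $\alpha$ minimizes $\alpha^\top\Gamma_\mu\alpha$ subject to $\alpha^\top d=1$, so
$$\operatorname{Var}\Phi\le v^*+\mu\|\alpha^*\|^2 .$$

Its empirical counterpart is $\hat\alpha=w/(w^\top\hat d)$. Both regularized matrices have norm $\lesssim1$ and inverses of norm at most $1/\mu$. In particular, both normalizing denominators are at least $K^{-O(1)}$. Consequently $\|\alpha\|\lesssim1/\mu$ and $\|\hat\alpha-\alpha\|\lesssim\zeta/\mu^3$.

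Since $\hat\gamma-\gamma=\hat\alpha^\top g(\hat\Sigma,\gamma)$, (3) yields
$$|\Delta_N|\lesssim\zeta^2/\mu^3\lesssim N^{-5/8}\log N .$$
As $v^*\ge\lambda$, both stated bounds follow for sufficiently large $C$. □

## 5 Discussion

Ancestral instruments suffice for identification, but using them for estimation can cost exponentially many samples. One anchor reduces this loss to a polynomial in $n$ and $1/\lambda$, and for chains the resulting factor is essentially optimal unless P = NP. Pairs of anchors remove the loss from the leading error term. We know of no earlier approximation guarantee or inapproximability result for the strength of conditional instruments.

For a fixed regular model and $N\to\infty$, maximum likelihood is already as efficient as any instrument. The content of Theorem 4.8 is that both the computation and the required sample size are polynomial, uniformly over all graphs and parameters. This cannot be taken for granted, since identification formulas can be extremely ill-conditioned [Schulman and Srivastava, 2016].

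The results have limits. Theorem 3.2 uses near-cancellations and does not say that weak ancestral instruments are typical. If the output must be a single instrument, the best approximation factor remains between $n^{1-\varepsilon}/\lambda$ and $n^2/\lambda$. We have not optimized the exponent $C$, and we do not know whether the sample size in Theorem 4.8 must depend on $\lambda$. Mareis *et al.* [2026] pose a similar selection problem for half-trek estimators, which our results do not cover.

For software that lists instruments, the change suggested by Theorem 4.4 is small. The anchored list is computed before any data are seen and has at most $n^2$ entries. Choosing its strongest member then carries a guarantee against every conditional instrument in the diagram.
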